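# A Logarithmic Threshold for Coulomb Blockade in the Altland–Zirnbauer Ensembles with Weak Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed Andreev quantum dot is modelled by a Gaussian Bogoliubov–de Gennes Hamiltonian of class $C$, $C$I, $D$ or $D$III on $N$ orbitals, with a charging energy $U$ at integer gate charge. The level spacing is $\delta=\pi/2N$. The pairing is weak, and its strength $G$ is a quarter of the number of Andreev reflections per Heisenberg time. For $N^{-1+\varepsilon}\le U\le1$ and $1\le G\le\log^2N$ we prove that, with probability tending to one, changing the fermion parity costs at least $cUG^{-3/2}e^{-G}-N^{-1+\varepsilon}$. If $G$ is large and $UG^2\le1$, it costs at most $Ue^{-G+o(G)}+N^{-1+\varepsilon}$. For $U=N^{a-1}$ with $0<a<1$ there is therefore a sharp threshold at $G=\log(U/\delta)$. At any fixed fraction of this value the quasiparticle gap exceeds $\delta$ by a power of $N$. This excludes Altland–Zirnbauer statistics, although $G\to\infty$. At any fixed multiple above it the gap is at most $N^{o(1)}\delta$. The level statistics above the threshold is not determined.

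## I. Introduction

In 1996 Altland and Zirnbauer [1] added four symmetry classes to random-matrix theory. These describe a chaotic metallic dot in contact with superconductors whose phase averages to zero. Such a dot has no excitation gap. Its lowest quasiparticle levels lie within a few spacings $\delta$ of the chemical potential and obey universal laws.

Two simplifications enter that theory. The first is that the normal and pairing matrix elements have equal variance, their ratio being regarded as irrelevant at energies below the rate of Andreev reflection. For independent quasiparticles in class $C$, Frahm, Brouwer, Melsen and Beenakker [2] found that a large Andreev conductance is indeed all that is needed. The second is the neglect of the charging energy. Unequal variances and Coulomb effects are open problems (ii) and (vii) of [1]. The latter asks on what time scale Coulomb blockade cuts off the coherence of particles and holes, and Ref. [2] ends with a similar question.

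We show that the two simplifications cannot be made independently. In the presence of a charging energy $U$, the number of Andreev reflections per Heisenberg time must be not only large but at least $(4-o(1))\log(U/\delta)$. In the parameter range of Sec. II, the constant 4 is optimal for the closing of the gap.

The mechanism is weak Coulomb blockade, which has a long history in physics. Ambegaokar, Eckern and Schön [3] derived an action for the phase of a tunnel junction between infinite reservoirs. Instanton and renormalization group calculations [4–6] predict that its charging energy is reduced by $e^{-G}$, where $G$ is the instanton action. Lukyanov and Werner [7] support a prefactor $G^3$. The exponent in our result is thus the predicted one. Spohn and Zwerger [8] studied correlations in the related long-range spin chains rigorously. For hybrid structures, field-theoretic methods have been applied to a superconducting island [9] and to a normal grain with a proximity gap [10].

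Our concern is the ground state of a finite, disordered system of interacting fermions, at a resolution close to the level spacing. The odd-parity partition function is a sum of alternating terms that nearly cancel, so an approximation of the action, however accurate, does not by itself control it. We compare the dot with the phase model in each parity sector separately, with a bound on the *relative* error. We then prove that the cancellation takes place.

Section II defines the ensembles and states the result. The phase model is introduced in Sec. III and compared with the dot in Sec. IV. Sections V and VI prove the lower and upper bounds, and Sec. VII concludes. One probability estimate is deferred to the Appendix.

## II. Random-Matrix Ensembles

### A. The Hamiltonian

On the Fock space of $2N$ modes ($N$ orbitals with spin) consider

$$H=\sum_{k,l}h_{kl}c_k^\dagger c_l+B+B^\dagger+UQ^2,\qquad B^\dagger=\tfrac12\sum_{k,l}\Delta_{kl}c_k^\dagger c_l^\dagger,\qquad Q=\sum_kc_k^\dagger c_k-N .$$

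The matrices $h$ and $\Delta$ are independent and have the Gaussian laws of [1], up to scale:

| Class | $h$ | $\Delta$ |
|---|---|---|
| $D$ | GUE | complex antisymmetric |
| $C$ | GUE $\otimes\,\mathbf 1_2$ | complex symmetric $\otimes\, i\sigma_y$ |
| $D$III | GSE | GSE $\cdot\,(\mathbf 1_N\otimes i\sigma_y)$ |
| $C$I | GOE $\otimes\,\mathbf 1_2$ | GOE $\otimes\, i\sigma_y$ |

We scale $h$ to have limiting density $\rho(x)=\sqrt{4-x^2}/2\pi$. The level spacing, counted with multiplicity, is then $\delta=\pi/2N$. The scale of $\Delta$ is fixed by

$$G=\mathbb E\operatorname{Tr}\Delta^\dagger\Delta .$$

The golden-rule time between Andreev reflections is $N/G$, and the Heisenberg time is $2\pi/\delta=4N$. Equal variances would correspond to $G$ of order $N$.

### B. The parity gap

The parity of $Q$ is conserved. Let $E(0)$ and $E(1)$ be the lowest eigenvalues of $H$ with $Q$ even and odd, and put

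$$\Gamma_N=E(1)-E(0).$$

At $U=0$, $|\Gamma_N|$ is the lowest quasiparticle level, and each of the four universal laws makes it of order $\delta$. For any $U$, if $\Gamma_N>0$, the zero-temperature Gorkov Green's function has no spectral weight in $(-\Gamma_N,\Gamma_N)$.

**Theorem.** *Fix $0<\varepsilon<1$ and $\eta>0$. Let $N^{-1+\varepsilon}\le U\le1$ and $1\le G\le\log^2N$. In each of the four classes, with probability tending to one as $N\to\infty$,*

$$\Gamma_N\ \ge\ c\,U\,G^{-3/2}e^{-G}-N^{-1+\varepsilon},\tag{1}$$

*where $c>0$ is absolute. If moreover $G\ge G_0(\eta)$ and $UG^2\le1$, then also*

$$\Gamma_N\ \le\ U e^{-(1-\eta)G}+N^{-1+\varepsilon}.\tag{2}$$

In particular, take $U=N^{a-1}$ and $G=s\log(U/\delta)$, with fixed $0<a<1$ and $s>0$. Since $\varepsilon$ and $\eta$ can be arbitrarily small,

$$\frac{\log(1+|\Gamma_N|/\delta)}{\log(U/\delta)}\longrightarrow\max(1-s,0)\quad\text{in probability}.\tag{3}$$

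### C. Typical samples

Put $\Lambda=N^{\varepsilon/200}$. Diagonalize $h$, with eigenvalues $\xi_1\le\dots\le\xi_{2N}$, by an element of its invariance group. The law of $\Delta$ is unchanged. With probability tending to one, the following hold.

**(R1)** All $|\xi_k|\le3$, and every interval $I$ contains $2N\rho(I)$ eigenvalues up to an error of at most $\Lambda$.

**(R2)** Every submatrix $\Delta'$ formed from $a$ consecutive rows and $b$ consecutive columns satisfies

$$\|\Delta'\|\le\frac{\Lambda\sqrt{a+b}}N,\qquad\Big|\operatorname{Tr}\Delta'^\dagger\Delta'-\frac{Gab}{4N^2}\Big|\le\frac{\Lambda(a+b)}{N^2}.$$

Property (R1) follows from rigidity for the Gaussian ensembles [11]: for every $\kappa>0$, with probability tending to one, all eigenvalues lie within $N^{-2/3+\kappa}\hat k^{-1/3}$ of their semicircle quantiles. Here $\hat k$ is the index counted from the nearer edge.

For (R2), note that $\Delta'$ is a Gaussian vector whose covariance has norm $O(G/N^2)$. Its expected squared length is $G(ab+O(a+b))/4N^2$. The standard tail bounds for the operator norm and the length, and a union bound over $O(N^4)$ submatrices, give the claim.

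From now on we fix a sample satisfying (R1) and (R2), and take $N$ large.

## III. The Phase Model

### A. Definition

Let $n=-i\partial_\theta$ be the momentum of a rotor, and let $\hat S=e^{i\theta}$ be the unitary that raises $n$ by one. Let $P_\beta$ be the Feynman–Kac measure for $\operatorname{Tr}e^{-4\beta Un^2}$. It lives on loops $S(\tau)=e^{i\theta(\tau)}$ of period $\beta$, with formal density $\exp(-\int\dot\theta^2/16U)$. Explicitly, $\theta(\tau)$ is the sum of three independent terms: a uniform constant, a Brownian bridge, and $2\pi W\tau/\beta$. The winding number $W$ is a discrete Gaussian.

For a periodic kernel $\mathcal K$ and real $q$ put

$$Z[\mathcal K;q]=\int dP_\beta\;e^{i\pi qW}\exp\Big(\int_0^\beta\!\!\int_0^\beta\mathcal K(\tau-\tau')\bar S(\tau)S(\tau')\Big).\tag{4}$$

The factor $e^{i\pi qW}$ changes the kinetic energy to $U(2n-q)^2$. The kernel of the phase model is

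$$K_\beta(\tau)=\sum_{m\in\mathbb Z}K(\tau+m\beta),\qquad K(\tau)=\frac G2\gamma(\tau)^2,\qquad\gamma(\tau)=\int_0^2\rho(x)e^{-x|\tau|}dx .$$

We have $K\le G$. Since $\rho\le\rho(0)=1/\pi$, also

$$\tau^2K(\tau)\le G/2\pi^2,\qquad \tau^2K(\tau)\to G/2\pi^2\quad(|\tau|\to\infty).\tag{5}$$

Write $F_\beta(q)=-\beta^{-1}\log Z[K_\beta;q]$. At $q=0$ the integrand is positive and defines an expectation $\langle\cdot\rangle$. The analogue of $\Gamma_N$ is

$$\Gamma(\beta)=F_\beta(1)-F_\beta(0)=-\beta^{-1}\log\langle(-1)^W\rangle\ \ge0 .$$

### B. Insertions

Call $\mathcal K$ *admissible* if $\mathcal K(\tau)=\int e^{-\omega\tau}\nu(d\omega)$ for $0<\tau<\beta$, with $\nu$ a finite positive measure of compact support in $\mathbb R$. The kernel $K_\beta$ is admissible.

**Lemma 1.** *Let $\mathcal K$ be admissible. Then $Z[\mathcal K;q]>0$. If any product of factors $S(\tau_i)^{\pm1}$ is inserted in (4), the result has modulus at most $Z[\mathcal K;q]$.*

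*Proof.* Suppose first that $\nu$ has finitely many atoms, none at zero. For each atom introduce an oscillator of frequency $|\omega|$. Couple it by $\lambda(\hat Sa^\dagger+\text{h.c.})$ if $\omega>0$, and by $\lambda(\hat Sa+\text{h.c.})$ if $\omega<0$. For suitable couplings $\lambda$, tracing out the oscillators shows that $Z[\mathcal K;q]$ is a positive multiple of $\operatorname{Tr}e^{-\beta H'}$, with $H'$ self-adjoint.

The insertions become unitaries $\hat S^{\pm1}$ in this trace, so Hölder's inequality for Schatten norms gives the bound. General $\nu$ follow by approximation. Strict positivity in the limit follows from (6) below with $\mathcal K'=0$. ∎

Suppose a functional $R[S]$ is a sum of integrals of such products, against kernels whose $L^1$ norms add up to $r$. Expanding $e^R$ shows that its insertion changes $Z[\mathcal K;q]$ by a relative amount at most $e^r-1$, however small $Z[\mathcal K;q]$ may be. In particular, any two admissible kernels satisfy

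$$Z[\mathcal K';q]\le \exp\big(\beta\|\mathcal K-\mathcal K'\|_{L^1[0,\beta]}\big)\,Z[\mathcal K;q].\tag{6}$$

The oscillator representation also shows that $F_\beta(q)-Uq^2$ is concave. Since $F_\beta$ has period 2,

$$|F_\beta'(q)|\le4U.\tag{7}$$

### C. Shifts

Let $w(\theta)$ be the weight of a path at $q=0$, for any symmetric interaction $\mathcal K(\tau,\tau')\ge0$. Ratios of weights are understood in the Cameron–Martin sense. Following Pfister [12], we shift in both directions. The terms linear in $\dot\theta$ cancel, and $\cos(x+y)+\cos(x-y)-2\cos x\ge-2(1-\cos y)$. Hence

$$w(\theta+\varphi)\,w(\theta-\varphi)\ge e^{-2A[\varphi]}w(\theta)^2,\qquad A[\varphi]=\int\frac{\dot\varphi^2}{16U}+\iint\mathcal K\,\big[1-\cos(\varphi(\tau)-\varphi(\tau'))\big].\tag{8}$$

As a first application, for $\beta\ge2$ and $\beta U\ge1$,

$$F_{2\beta}(0)\le F_\beta(0)+CG\beta^{-1}\log\beta.\tag{9}$$

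Indeed, let $z(a)$ be the path integral on $[0,\beta]$ with the unperiodized kernel $K$, over paths with $S(0)=1$ and $S(\beta)=e^{ia}$. By (5), the interaction of $[0,\beta]$ with its complement is $O(G\log\beta)$. Up to factors $e^{O(G\log\beta)}$, the partition functions at $\beta$ and $2\beta$ are therefore $z(0)$ and $\int_{-\pi}^\pi z(a)z(-a)\,da$.

The shift $\varphi=a\tau/\beta$ has $A[\varphi]\le CG$. Inequality (8) and Cauchy–Schwarz give $z(a)z(-a)\ge e^{-CG}z(0)^2$, which proves (9).

## IV. From the Dot to the Phase Model

### A. Free energies

We let the rotor carry the charge. We also allow the removal of $2M$ modes nearest the Fermi level, called *spectators*.

For an integer $0\le M\le\sqrt N$, let $\mathcal I$ be the set of indices outside $\{N-M+1,\dots,N+M\}$. For $|\mu|\le M/N$ put $x_k=\xi_k-\mu$ and

$$\tilde H(M,\mu,q)=\sum_{k\in\mathcal I}x_kc_k^\dagger c_k+\hat SB_{\mathcal I}^\dagger+\hat S^\dagger B_{\mathcal I}+U(2n-q)^2 .$$

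Here $B_{\mathcal I}$ is the part of $B$ with both indices in $\mathcal I$. The operator acts on the Fock space of $\mathcal I$ tensored with the rotor space.

**Lemma 2.** *For $N\Lambda^{-12}\le\beta\le2N\Lambda^{-12}$ and every real $q$,*

$$\Big|-\frac1\beta\log\operatorname{Tr}e^{-\beta\tilde H}-\sum_{k\in\mathcal I}\min(x_k,0)-F_\beta(q)\Big|\le\frac{\Lambda^{26}(1+M)}N .$$

*Proof.* Let $g_x(\tau)=e^{-x\tau}/(1+e^{-\beta x})$ for $0<\tau<\beta$, extended antiperiodically. Put $g=\operatorname{diag}(g_{x_k})_{k\in\mathcal I}$ and $[\tau]=1+\operatorname{dist}(\tau,\beta\mathbb Z)$. For $|x|\le4$ we have $|g_x(\tau)|\le Ce^{-|x|[\tau]}$. In this proof $\Delta$ is restricted to $\mathcal I$.

By the Feynman–Kac formula and Wick's theorem,

$$\operatorname{Tr}e^{-\beta\tilde H}=\prod_{k\in\mathcal I}(1+e^{-\beta x_k})\int dP_\beta\,e^{i\pi qW}\exp\sum_{p\ge1}\int\ell_p\,\bar S(\tau_1)S(\tau_2)\cdots S(\tau_{2p}),\tag{10}$$

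where the connected diagrams are the loops

$$\ell_p=\pm\frac1{2p}\operatorname{Tr}\big[g(\tau_1-\tau_2)\,\Delta\, g(\tau_3-\tau_2)\,\Delta^\dagger\cdots g(\tau_1-\tau_{2p})\,\Delta^\dagger\big].$$

For each path the fermionic trace is entire in the coupling constant. Thus (10) is valid once the series is shown to converge absolutely.

*Loops with $p\ge2$.* Let $\Pi_E$ project onto $|x_k|\le E$. For $1\le t\le N$,

$$e^{-|x|t/2}=\tfrac12\int_0^\infty e^{-s/2}\,\Pi_{s/t}\,ds,\qquad\operatorname{rank}\Pi_{s/t}\le2\Lambda(1+s)N/t .$$

By (R2), a block of $\Delta$ between two such projections, of ranks $a\le b$, has Schatten $2p$-norm at most $C\Lambda N^{-1}b^{1/2}a^{1/2p}$. Therefore

$$\big\|e^{-|x|t/2}\,\Delta\, e^{-|x|t'/2}\big\|_{2p}\le\frac{C\Lambda^2}{\sqrt{tt'}}\Big(\frac{\max(t,t')}N\Big)^{\frac12-\frac1{2p}} .$$

Put $t_i=[\tau_i-\tau_{i+1}]$, cyclically, and $t_*=\max_it_i\le\beta$. Hölder's inequality gives

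$$|\ell_p|\le(C\Lambda^2)^{2p}\,(t_*/N)^{p-1}\prod_{i=1}^{2p}t_i^{-1}.$$

One power of $t_*$ cancels the factor of the longest link. The other links form an open chain, whose integral is at most $\beta(C\log N)^{2p-1}$. Summing over the choice of the longest link, we find

$$\|\ell_p\|_{L^1}\le\Lambda^{5p}(\beta/N)^{p-1}\le(2/\Lambda)^p\qquad(p\ge2).\tag{11}$$

*The loop with $p=1$.* This is the admissible kernel

$$K_N(\tau)=\tfrac12\sum_{k,l\in\mathcal I}|\Delta_{kl}|^2g_{x_k}(\tau)g_{x_l}(\tau).$$

The number of $x_k$ in an interval $I$ is $2N\rho(I)+O(\Lambda+M)$, and it is at most $\Lambda+N|I|$. By (R2), for intervals $I$ and $J$,

$$\Big|\sum_{x_k\in I,\;x_l\in J}|\Delta_{kl}|^2-G\rho(I)\rho(J)\Big|\le\frac{C\Lambda^3(1+M)}{N^2}\big(1+N|I|+N|J|\big).$$

On $[-4,4]$ the function $x\mapsto g_x(\tau)$ is log-concave, is bounded by one, and has integral at most $C/[\tau]$. Its superlevel sets are intervals. Integrating over them gives

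$$\Big|K_N(\tau)-\frac G2\Big(\int\rho(x)g_x(\tau)\,dx\Big)^2\Big|\le\frac{C\Lambda^3(1+M)}{N[\tau]} .$$

With $d=[\tau]-1$, we have $\int\rho\, g_x(\tau)\,dx=\gamma(d)+O(1/\beta)$ and $K_\beta(\tau)=K(d)+O(G/\beta^2)$. Hence

$$\|K_N-K_\beta\|_{L^1}\le\Lambda^4(1+M)/N+\Lambda/\beta.\tag{12}$$

By Lemma 1 and (11), the path integral in (10) equals $Z[K_N;q]\,(1+o(1))$. We replace $K_N$ by $K_\beta$ using (6) and (12). Finally, (R1) gives $\beta^{-1}\sum_k\log(1+e^{-\beta|x_k|})\le C\Lambda N/\beta^2$. Adding the errors proves the lemma. ∎

### B. Ground states

Set $\beta=N\Lambda^{-12}$, so that $\beta U\ge1$. Let $q\in\{0,1\}$ and $E_F=\sum_k\min(\xi_k,0)$. The integer

$$j=\sum_{k\in\mathcal I}c_k^\dagger c_k-(N-M)-(2n-q)$$

commutes with $\tilde H$. For $M=\mu=0$, the restriction of $\tilde H$ to $j=0$ is exactly $H$ on the parity sector $q$. Lemma 2 therefore gives

$$E(q)\ge E_F+F_\beta(q)-\Lambda^{26}/N.\tag{13}$$

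For an upper bound we need a state with the correct charge, and the spectators will supply it. Take $M=\lceil\Lambda^{60}\rceil$ and $\mu=\pm\Lambda^{30}/N$. By (R1), the spectators have $|\xi_k|\le CM/N$. The other modes have $|\xi_k|>|\mu|$, and exactly $N-M$ of their energies are negative. Completing the square,

$$\tilde H(M,0,q)-\mu j=\tilde H(M,\mu,q-\mu/2U)+\mu(N-M)-\mu^2/4U .$$

The sum $\sum_{\mathcal I}\min(\xi_k-\mu,0)+\mu(N-M)$ has the same value as at $\mu=0$. By Lemma 2 and (7), adding $-\mu j$ changes the free energy by at most $X=3\Lambda^{26}(1+M)/N$.

Consider the Gibbs state of $\tilde H=\tilde H(M,0,q)$ at inverse temperature $2\beta$. Markov's inequality bounds the probability of $|j|>M$ by $2e^{-2\beta(|\mu|M-X)}\le\frac12$. If $\tilde E$ is the lowest eigenvalue with $|j|\le M$, it follows that

$$\tfrac12\operatorname{Tr}e^{-2\beta\tilde H}\le e^{-\beta\tilde E}\operatorname{Tr}e^{-\beta\tilde H}.$$

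Take a corresponding eigenvector with definite $j$. It can be regarded as a vector in the Fock space of $\mathcal I$, since the particle number determines $n$. Occupy any $M-j$ of the spectators. In the resulting state $Q$ coincides with $2n-q$. Every pairing term that involves a spectator has zero expectation, because it changes a spectator occupation number. Thus $E(q)\le\tilde E+CM^2/N$, and Lemma 2 gives

$$E(q)\le E_F+2F_{2\beta}(q)-F_\beta(q)+C\Lambda^{120}/N.\tag{14}$$

Combining (9), (13), (14) and $\Gamma(\beta)\ge0$, we arrive at

$$\Gamma(\beta)-C\Lambda^{120}/N\ \le\ \Gamma_N\ \le\ 2\Gamma(2\beta)+C\Lambda^{120}/N.\tag{15}$$

The error is $o(N^{-1+\varepsilon})$. It remains to estimate $\Gamma(\beta)$.

## V. Phase Slips and the Lower Bound

We prove that, for $G\ge1$ and all $\beta$,

$$\Gamma(\beta)\ge cUG^{-3/2}e^{-G}-1/\beta.\tag{16}$$

Together with (15), this gives (1).

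*One phase slip.* We truncate the instanton $2\arctan U\tau$ of [4]. Put $\kappa=\pi/(\pi-1/G)$, and let $\psi(s)$ be $\kappa s$ clipped to $[-\pi,\pi]$. The function

$$\varphi(\tau)=\pi+\psi(2\arctan U\tau)$$

rises from $0$ to $2\pi$ within $|\tau|\le R=2G/U$.

As a map of the circle, $\psi$ expands arcs by at most $\kappa$. Chord length is concave in arc length, so it also expands chords by at most $\kappa$. Thus

$$1-\cos(\varphi(\tau)-\varphi(\tau'))\le\frac{2\kappa^2U^2(\tau-\tau')^2}{(1+U^2\tau^2)(1+U^2\tau'^2)} .$$

By (5), the action of $\varphi$ on the line is at most $\kappa^2(G+\pi/8)\le G+C$.

Put $L=C_1R\sqrt G$ with $C_1$ a large constant. If $\beta<L$, then (16) holds trivially for small $c$. If $\beta\ge L$, periodization adds $O(GR^2/\beta^2)=O(1)$ to the action. Hence

$$p:=e^{-A[\varphi]}\ge ce^{-G}.$$

*Decoupling.* Place $m=\lfloor\beta/L\rfloor$ translates $\varphi_b$ of $\varphi$ at spacing $L$. They vary on disjoint intervals $I_b$ of length $2R$. The interaction of two intervals obeys

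$$0\le V_{bb'}=2\int_{I_b}\!\int_{I_{b'}}K_\beta\,[1-\cos(\theta(\tau)-\theta(\tau'))]\le v_{bb'}=4\int_{I_b}\!\int_{I_{b'}}K_\beta .$$

By (5) and the choice of $C_1$, we have $\sum_{b'\ne b}v_{bb'}\le CGR^2/L^2\le1/100$.

As in the random-cluster construction [13], write $e^{-V}=e^{-v}+(e^{-V}-e^{-v})$ for each pair. Call the bond *closed* in the first term and *open* in the second. Given the path, bonds are open independently, with probabilities at most $v_{bb'}$. Call an interval *isolated* if all its bonds are closed.

*Cancellation.* Condition on the bonds. Condition also on the path modulo the shifts $\sum\sigma_b\varphi_b$, where $\sigma_b\in\mathbb Z$ and $b$ runs over the isolated intervals. A representative is selected by requiring the increment of $\theta$ over each of these intervals to lie in $[0,2\pi)$.

The shift by $\varphi_b$ changes $S$ only inside $I_b$, and it raises $W$ by one. The $\sigma_b$ are therefore conditionally independent. Deleting interactions can only decrease $A[\varphi_b]$, so by (8) their weights satisfy

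$$w_b(\sigma+1)+w_b(\sigma-1)\ge2p\,w_b(\sigma).$$

Sum this over even $\sigma$, and then over odd $\sigma$. Each parity is at least $p$ times as likely as the other, so the conditional mean of $(-1)^{\sigma_b}$ has modulus at most $1-p$.

If $o$ bonds are open, at least $m-2o$ intervals are isolated. Consequently

$$\langle(-1)^W\rangle\le\big\langle e^{-p(m-2o)}\big\rangle\le\exp\Big(-pm+(e^{2p}-1)\sum_{b<b'}v_{bb'}\Big)\le e^{-pm/2}.$$

This proves (16).

## VI. The Upper Bound

Fix $0<\eta<1/10$. In this section and the Appendix, $UG^2\le1$, $\beta U\ge1$, and $G$ is large depending on $\eta$. We prove

$$\Gamma(\beta)\le C_\eta G^2\big(Ue^{-(1-5\eta)G}+1/\beta\big).\tag{17}$$

After renaming $\eta$, this and (15) give (2).

### A. Two doubling inequalities

The first inequality is

$$\langle\cos2xW\rangle\ge\langle\cos xW\rangle^4.\tag{18}$$

For lattice Gaussians it is due to Regev and Stephens-Davidowitz [14]. We combine their argument with Ginibre's duplication [15].

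Take independent paths $\theta,\theta'$, drop their irrelevant constant terms, and set $\theta^\pm=(\theta\pm\theta')/2$. The windings $W^\pm$ are both integers or both half-integers. In each case the free measure of $(\theta^+,\theta^-)$ is a product of two equal factors. The interaction becomes

$$\exp\Big(2\iint K_\beta\cos(\theta^+(\tau)-\theta^+(\tau'))\cos(\theta^-(\tau)-\theta^-(\tau'))\Big),$$

which is a positive semidefinite kernel in $(\theta^+,\theta^-)$. Hence $\mathcal B(u,v)=\langle\cos uW^+\cos vW^-\rangle$ is positive semidefinite. The inequality $\mathcal B(2x,0)^2\le\mathcal B(2x,2x)\mathcal B(0,0)$ is (18).

For the second inequality, note that $P_\beta$ is Markov and that $K_\beta(\tau+\tau')$ is a positive semidefinite kernel on $[0,\beta/2]$. Our measure is therefore reflection positive under $\tau\to-\tau$. Put $\chi_x(t)=\langle e^{ix(\theta(t)-\theta(0))}\rangle$, which is real. The Cauchy–Schwarz inequality for the reflection gives

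$$\chi_x(2t)\ge\chi_x(t)^2\qquad(t\le\beta/2).\tag{19}$$

### B. The phase increment

Let $u(\tau,y)$ be the bounded harmonic extension of $S$ to the half-plane $y>0$. It satisfies $|\nabla u|\le C/y$. Put $r_*=G^{-6}/U$. The Appendix proves the following.

**Lemma 3.**

*(a) With probability at least $1-e^{-G^2}$, the oscillation of $S$ is at most $1/G$ on every interval of length $2r_*$ within distance $e^{2G}/U$ of a given point.*

*(b) For $r_*\le y\le e^G/U$, the probability that $|u(\tau,y)|\le\eta$ is at most $Uy\,e^{-(1-5\eta)G}$.*

Let $t$ be the largest of the numbers $\beta,\beta/2,\beta/4,\dots$ that does not exceed $e^{(1-5\eta)G}/U$. Write $t=2^lr_0$ with $r_*\le r_0<2r_*$, so that $l\le CG$. Put $r_i=2^ir_0$, and fix a large integer $T=T(\eta)$.

Tile $[0,t]\times[Tr_0,Tt]$ by rectangles. Row $i$, for $1\le i\le l$, lies between the heights $Tr_{i-1}$ and $Tr_i$ and consists of rectangles of width $r_i$. Divide the bottom of each rectangle into two edges, and each vertical side into $T$ edges.

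Choose a value of $\arg u$ at each vertex, arbitrarily where $u=0$. Assign to each oriented edge the increment of $\arg u$ reduced to $[-\pi,\pi]$, with opposite signs for opposite orientations. The sum around a rectangle has modulus at most $\pi(2T+3)$.

Call a rectangle *bad* if $|u|\le\eta$ at one of its vertices. For large $T$, the function $u$ varies by at most $\eta/2$ over a distance $r_i$ in row $i$. A rectangle that is not bad thus contains no zero of $u$, and its sum vanishes. By Lemma 3(b), the expected number of bad rectangles in row $i$ is at most

$$(t/r_i)\,(2T+3)\,UTr_i\,e^{-(1-5\eta)G}\le T(2T+3).$$

On the event of Lemma 3(a), the Poisson formula gives $|u(\tau,Tr_0)-S(\tau)|\le CT\log G/G$ for $0\le\tau\le t$. The sum along the bottom of the tiling then differs from $\theta(t)-\theta(0)$ by at most one. Adding the sums around all rectangles, we obtain on this event

$$|\theta(t)-\theta(0)|\le Y:=1+\pi(2Tl+1)+\pi(2T+3)\,\#\{\text{bad rectangles}\},\qquad\langle Y\rangle\le C_\eta G .$$

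We can therefore choose $x=2^{-k-1}$, with $2^k\le C_\eta'G$, such that

$$\chi_x(t)\ge1-x\langle Y\rangle-2e^{-G^2}\ge\tfrac12 .$$

By (19), $\langle\cos(2^{-k}\pi W)\rangle=\chi_x(\beta)\ge2^{-\beta/t}$. Applying (18) $k$ times gives $\Gamma(\beta)\le4^k/t$, which is (17). The theorem follows.

## VII. Conclusions

We have studied the four ensembles of [1] with weak Gaussian pairing and a charging energy at integer gate charge. In the range of the theorem, and for large $G$, the parity gap is $Ue^{-G+o(G)}$ up to an error $N^{\varepsilon}\delta$. While this gap is well above the error, it cuts off single-quasiparticle propagation at the imaginary time $e^{G+o(G)}/U$. The ratio of the pairing and normal variances is therefore not irrelevant once the charge is taken into account. Universal statistics requires $G\ge(1-o(1))\log(U/\delta)$, where independent quasiparticles are expected to need only $G\gg1$.

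Several questions remain.

(i) Above the threshold we have shown only that the gap is at most $N^{o(1)}\delta$. We have not identified the level statistics there, and we have not treated $G>\log^2N$.

(ii) Below the threshold one expects the low excitations of even parity to be those of the isolated normal dot. A proof would need a resolution finer than $\delta$.

(iii) The prefactor in (1) is smaller than the $G^3$ suggested by [7].

(iv) Gaussian pairing corresponds to many weakly transmitting channels. For a few channels of finite transparency the loops with $p\ge2$ contribute, and a different exponent is expected [16].

## Appendix: Proof of Lemma 3

### 1. Gaussian domination

We use a theorem of Fröhlich, Israel, Lieb and Simon [17]. Consider unit spins on a ring of $2m$ sites, with energy $\frac12\sum J_{i-j}|S_i-S_j|^2$, where $J\ge0$ is even. If $(J_{i+j-1})_{1\le i,j\le m}$ is positive semidefinite, then replacing $S_i$ by $S_i+f_i$ in the energy cannot increase the partition function.

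Discretize our model with mesh $a$, using $|S_{i+1}-S_i|^2/16Ua$ for the kinetic term. The hypothesis holds because $K_\beta$ is admissible. As $a\to0$, the nearest-neighbour chain converges weakly to the normalized $P_\beta$, and the remaining weight is bounded and continuous. Hence every continuous real-linear functional $\mathcal L$ that vanishes on constants satisfies

$$\log\langle e^{\mathcal L(S)}\rangle\le\sup_f\Big(\mathcal L(f)-\sum_nd_n|\hat f_n|^2\Big),\qquad d_n=\beta\Big[\frac{\omega_n^2}{16U}+\int_{\mathbb R}K(\tau)(1-\cos\omega_n\tau)\,d\tau\Big],\tag{A1}$$

where $\omega_n=2\pi n/\beta$.

The first term of $d_n$ shows that each component of $S(\tau)-S(\tau')$ is sub-Gaussian with variance parameter $8U|\tau-\tau'|$. By dyadic chaining, an oscillation above $1/G$ on an interval of length $4r_*$ has probability at most $Ce^{-cG^4}$. A union bound proves part (a).

By (5), the integral in (A1) is $(1+o(1))G|\omega_n|/2\pi$ as $\omega_n\to0$. For $|\omega_n|\ge3UG$, the kinetic term alone exceeds $G|\omega_n|/2\pi$. Since $3UG\le3/G$, we conclude that

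$$d_n\ge G'|n|\quad\text{for all }n,\qquad G'=(1-o(1))G.$$

Here and below, $o(1)$ refers to $G\to\infty$.

Let $\mathsf m$ be the harmonic measure of the point $(\tau,y)$ on $\mathbb R/\beta\mathbb Z$. Parametrize this circle by an angle $s$ with $d\mathsf m=ds/2\pi$. The change of variable is a Möbius map, so it preserves the Dirichlet form $\sum|n||\hat f_n|^2$.

Regard $S-u(\tau,y)$ as a vector in $L^2(\mathsf m;\mathbb R^2)$. By (A1), its Laplace transform is bounded by that of a centred Gaussian with covariance $\mathcal C$. On each component, $\mathcal C$ has eigenvalues $1/(2G'|n|)$ for $n\ne0$, and kernel $-G'^{-1}\log|2\sin\frac{s-s'}2|$.

Let $\zeta$ be an orthogonal projection of this vector of finite rank. Suppose the compression of $\mathcal C$ has trace $\mathsf t$ and norm at most $\mathsf n$. Linearizing $\exp(\vartheta\|\zeta\|^2/2\mathsf n)$ by a Gaussian integral, as in [18], gives

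$$\operatorname{Prob}(\|\zeta\|^2\ge x)\le\exp\Big[-\frac\vartheta{2\mathsf n}\Big(x-\frac{\mathsf t}{1-\vartheta}\Big)\Big],\qquad0<\vartheta<1.\tag{A2}$$

### 2. Dyadic increments

Let $S_k$ be the average of $S$ on each of the $2^k$ dyadic arcs of equal $\mathsf m$-measure. Put $D_k=S_k-S_{k-1}$. Then $S_0=u(\tau,y)$ and $|S_k|\le1$.

Let $A$ be a union of arcs of generation $k-1$, and let $\zeta$ be the component of $1_AD_k$ along a fixed direction. Then

$$\mathsf t=\mathsf m(A)\,v_k,\qquad G'v_k\to\log2\quad(k\to\infty),\qquad\mathsf n\le C2^{-k}/G.\tag{A3}$$

For the trace, the Gaussian average over an arc of length $\ell$ has variance $(\log(1/\ell)+\frac32+O(\ell^2))/G'$. The number $v_k$ is the difference of these variances for consecutive generations. For the norm, a function with zero mean on each arc of generation $k-1$ satisfies $\|f\|_{H^{-1}}\le C2^{-k}\|f\|$, and hence $\|f\|_{H^{-1/2}}^2\le C2^{-k}\|f\|^2$.

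Set

$$b=\lceil6\log_2G\rceil,\qquad k_1=\lceil\log_2(G^{19}Uy)\rceil,\qquad v=(1+\eta)\frac{\log2}G,$$

so that $2b\le k_1\le CG$. Outside an event of probability $2e^{-G^2}$, the following hold for all $b<k\le k_1$.

**(E1)** *On every arc of generation $k-b$, the average of the matrix $D_kD_k^{\mathrm T}$ is at most $v\mathbf 1$.*

For one arc and one direction, (A2) and (A3) bound the probability of exceeding $(1+\eta/2)\log2/G$ by $\exp(-c_\eta2^b)\le\exp(-c_\eta G^6)$. Take a union over $e^{CG}$ arcs and a finite net of directions.

**(E2)** *The set where $|D_k|>G^{-2/5}$ has measure at most $G^{-2}$.*

The modulus $|D_k|$ is constant on arcs of generation $k-1$. Put $n'=\lceil2^{k-1}G^{-2}\rceil\ge G^4$. By (A2), the inequality holds on $n'$ given arcs with probability at most $\exp(-cn'G^{1/5})$. There are at most $(eG^2)^{n'}$ choices of these arcs.

**(E3)** *Outside a set of measure $C/G$, we have $|S_{k_1}|\ge1-1/G$.*

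The points farther than $Gy$ from $\tau$ have measure $O(1/G)$. Arcs of generation $k_1$ within that distance have length at most $\pi y(1+G^2)2^{-k_1}\le r_*$ in the time variable. Now apply part (a).

### 3. A deterministic inequality

Property (E1) allows $\|S_k\|^2$ to grow by $2v$ per generation. We show that, because the martingale ends on the unit circle, only half of this rate can be used. The argument follows Burkholder's method of special functions [19].

Choose $\lambda$ with $\lambda^{-1}\log(2+\lambda)\le\eta$, and put

$$\Phi(z)=\big(\tfrac32+x\big)e^{-x},\qquad x=\lambda|z|^2,\quad z\in\mathbb R^2 .$$

The eigenvalues of $\frac12\Phi''$ are $-\lambda(\frac12+x)e^{-x}$ and $-\lambda(\frac12+2x-2x^2)e^{-x}$. Since $\frac12+2x-2x^2\le1$, the negative eigenvalues add up to at least $-\lambda\Phi$. Thus

$$\tfrac12\operatorname{Tr}(\Phi''\Sigma)\ge-\lambda v\,\Phi\qquad\text{whenever }0\le\Sigma\le v\mathbf 1.$$

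Let $a_k=\int\Phi(S_k)\,d\mathsf m$, and take $2b<k\le k_1$. Expand $\Phi$ about $S_{k-1}$. The linear term integrates to zero. In the quadratic term, replace the Hessian at $S_{k-1}$ by that at $S_{k-b}$ and use (E1). This gives

$$a_k\ge a_{k-1}-\lambda v\,a_{k-b}-C_\eta\int|D_k|^2\big(|D_k|+|S_{k-1}-S_{k-b}|\big)\,d\mathsf m .$$

By (E1) and orthogonality, both $\|D_k\|$ and $\|S_{k-1}-S_{k-b}\|$ are at most $\sqrt{2bv}$. By (E2), the last integral is at most $CG^{-4/5}\sqrt{bv}+CG^{-2}$. Also $|a_{k-b}-a_{k-1}|\le C_\eta\sqrt{bv}$. Hence

$$a_k\ge(1-\lambda v)\,a_{k-1}-C_\eta G^{-5/4}.$$

We iterate over at most $CG$ generations and use (E3):

$$e^{-\lambda vk_1}a_{2b}\le a_{k_1}+o(1)=\big(\tfrac32+\lambda\big)e^{-\lambda}+o(1)\le(2+\lambda)e^{-\lambda}.$$

Jensen's inequality gives $a_{2b}\ge\exp(-\lambda\|S_{2b}\|^2)$. Therefore $\|S_{2b}\|^2\ge1-vk_1-\eta$. If in addition $|S_0|\le\eta$, then

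$$\|S_{2b}-S_0\|^2\ge1-vk_1-2\eta .$$

Apply (A2) to $\zeta=S_{2b}-S_0$, with $\mathsf n=1/2G'$, $\mathsf t=O(G^{-1}\log G)$ and $\vartheta=1-\eta$. Since $Gvk_1\le\log(Uy)+\eta G+O(\log G)$, we obtain

$$\operatorname{Prob}\big(|u(\tau,y)|\le\eta\big)\le2e^{-G^2}+Uy\,e^{-(1-4\eta)G+o(G)} .$$

As $Uy\ge G^{-6}$, part (b) follows. ∎
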